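\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal stopping of layered diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal stopping of uniformly elliptic diffusions in $\R^d$, $d\geq2$, whose bounded coefficients are Lipschitz continuous along parallel layers and merely measurable across them. The noises along and across the layers are assumed uncorrelated. The basic example is an oscillating Brownian motion with infinitely many layers. Let $\A$ be the generator and $r$ the discount rate. We prove that the boundary of the continuation region is rectifiable and has finite $(d-1)$-dimensional measure near every point around which the reward $g$ is $C^{2,1}$ and $(r-\A)g$ has a positive lower bound. The estimate does not depend on the number or thickness of the layers. Without layering the conclusion fails, even for planar volatilities arbitrarily close to a constant. We also solve in closed form a planar problem with reward $|x|$ and linear cost of time, for any fully supported speed measure whose mass on unit intervals is bounded away from zero. If this measure has no atoms, the stopping boundary is locally of bounded variation exactly when the logarithm of its density is locally integrable.
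\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 35R35, 28A75\\

\noindent{\bf Keywords:} oscillating Brownian motion, obstacle problem, measurable coefficients, rectifiability, speed measure.

\section{Introduction}

One irregular point of a linear diffusion can change the nature of an optimal stopping problem (OSP). Smooth fit may fail at a sticky point (Crocce and Mordecki \cite{CM}). A skew point or a jump of the drift may split the continuation region (Alvarez and Salminen \cite{AS}, Mordecki and Salminen \cite{MS1}). In \cite{MS2}, the starting point of the present work, Mordecki and Salminen showed that one jump of the volatility can do the same: for the oscillating Brownian motion (OBM) the continuation region may acquire a bubble. This raises the question of how much complexity a rough volatility can create in the stopping boundary, particularly in several dimensions. We refer to \cite{PS} for the general theory and to \cite{CCMS} for multidimensional diffusions.

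The known answers need some regularity of the coefficients. This is so for the probabilistic results on continuity and Lipschitz continuity of stopping boundaries (Peskir \cite{Pe}, De Angelis and Stabile \cite{DS}). In the theory of the obstacle problem, finite perimeter of the stopping region goes back to Brezis and Kinderlehrer \cite{BK}, and finite Hausdorff measure $\HH$ of its boundary to Caffarelli \cite{Ca81}; see also \cite{CLRT}. These proofs differentiate the equation in all directions. The blow-up method of \cite{Ca77} extends to Dini continuous data and, in a weaker form, to vanishing mean oscillation \cite{Bl,AF,BT}. Savin and Yu \cite{SY} analyze the effect of one jump of the right hand side in the triple membrane problem. For measurable coefficients the boundary is porous, so that its dimension is smaller than $d$ (Corollary 5.3 in \cite{BT}). We know of no better published estimate for general layered coefficients.

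Here no regularity at all is assumed in one direction. A model case is
$$
dX_t=\sigma(X^d_t)\,dW_t,
$$
where $W$ is a $d$-dimensional Brownian motion and $\sigma$ is any Borel function with values between two positive constants. There are three results. The first and principal one, Theorem \ref{main}, concerns the layered diffusions defined in Section \ref{s2}. Wherever the reward is $C^{2,1}$ and $(r-\A)g$ has a positive lower bound, the stopping boundary is rectifiable and has measure at most $Ct^{d-1}$ in small balls of radius $t$. This holds for every such problem, without monotonicity, thickness or genericity assumptions. The second, Proposition \ref{snow}, shows that the boundary can be fractal when the volatility is rough in two directions. The third, Theorem \ref{explicit}, is an explicit solution of a planar problem for a wide class of speed measures. It shows that the boundary may be nowhere a Lipschitz graph, and it gives, for this problem and atomless speed measures, the exact condition for locally finite length.

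The difficulty in Theorem \ref{main} is the following. Differentiation along the layers does not see the part of the boundary that is almost parallel to them, and the boundary may alternate between steep and flat at many scales. We show that passing from a steep scale to a scale with small slope $\eta$ multiplies the area by at most $C/\eta$ (Lemma \ref{mass}), while the fraction that later becomes steep again is at most $C\eta^2$ (Lemma \ref{return}). The product of these factors is small. The second estimate rests on Green's formula for the first and second derivatives along the layers, a relative of the Rellich identity of Jerison and Kenig \cite{JK}. The selection of scales is in the spirit of corona decompositions \cite{DaS}.

\section{Layered diffusions and optimal stopping}\label{s2}

Write $x=(x',y)\in\R^{d-1}\times\R$ and call the directions of $x'$ \emph{horizontal}. A prime on a differential operator means that it acts on $x'$, and $B_t=B_t(0)$. A \emph{layered diffusion} is a diffusion $X$ with generator
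\begin{equation}\label{gen}
\A=\frac12\sum_{i,j<d}a_{ij}\partial_{ij}+\frac12a_{dd}\partial_{yy}+b\cdot\nabla ,
\end{equation}
where the coefficients are Borel functions and, for some $\lambda\geq1$,
\begin{itemize}
\item $a_{dd}$ and the eigenvalues of the symmetric matrix $(a_{ij})$ lie in $[1/\lambda,\lambda]$, and $|b|\leq\lambda$;
\item for each $y$, all coefficients are $\lambda$-Lipschitz functions of $x'$.
\end{itemize}
Notice that \eqref{gen} has no mixed derivatives $\partial_i\partial_y$. Our proof uses this, and we do not know whether it is necessary.

The martingale problem for $\A$ is well posed \cite{KK}, and $X$ is a Feller process. For $r>0$ and a continuous reward $g$ of polynomial growth, the value function
\begin{equation}\label{osp}
V_r(x)=\sup_\tau\E_x\big[e^{-r\tau}g(X_\tau)\big]
\end{equation}
is finite and continuous. The continuation region is ${\rm C}_r=\{V_r>g\}$. A set is called \emph{rectifiable} if it is covered, up to an $\HH$-null set, by countably many Lipschitz hypersurfaces.

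We use the maximum principles, Harnack inequalities and H\"older estimates for equations with measurable coefficients (Chapters 8 and 9 in \cite{GT}), together with three further facts. Throughout, $d<p<\infty$.
\begin{description}
\item{(E1)} If a uniformly elliptic operator $\mathcal B$ in nondivergence form has bounded coefficients, and the leading ones are Lipschitz in $x'$, then
$$
\|w\|_{W^{2,p}(B_{1/2})}\leq C\big(\|\mathcal Bw\|_{L^p(B_1)}+\|w\|_{L^p(B_1)}\big).
$$
This is the local form of Theorem 2.4 of Kim and Krylov \cite{KK}.
\item{(E2)} The Green function in $B_1$ of a symmetric uniformly elliptic operator $L=\dv(A\nabla\,\cdot\,)$ is at most $C|x-\xi|^{2-d}$ if $d\geq3$, and at most $C(1+|\log|x-\xi||)$ if $d=2$; see \cite{LSW}.
\item{(E3)} (Kato's inequality.) If $w\in H^1_{loc}$ is continuous and $Lw\in L^p_{loc}$, then $Lw^+-\one_{\{w>0\}}Lw$ is a nonnegative measure carried by $\{w=0\}$.
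\end{description}
The first step is the customary passage to an obstacle problem. We write $\alpha:D'^2u=\sum_{i,j<d}\alpha_{ij}\partial_{ij}u$.

\begin{proposition}\label{reduction}
Let $x_0\in\partial{\rm C}_r$. Assume that, in a ball around $x_0$,
\begin{equation}\label{nondeg}
g\in C^{2,1}\quad\text{and}\quad f:=(r-\A)g\geq f_0>0 .
\end{equation}
Then, in a smaller ball, $u=V_r-g$ is of class $C^{1,1}$ and
\begin{equation}\label{obs}
u\geq0,\qquad u_{yy}+\alpha:D'^2u=F\,\one_{\{u>0\}} ,
\end{equation}
where $\alpha_{ij}=a_{ij}/a_{dd}$, and $F$ is Lipschitz in $x'$ and lies between two positive constants. The smaller radius and all these bounds depend only on $d,\lambda,r,f_0$, the original radius and the $C^{2,1}$ norm of $g$.
\end{proposition}

\begin{proof}
In a ball $B$ where \eqref{nondeg} holds, solve $(\A-r)u_n=f\min(nu_n^+,1)$ with $u_n=V_r-g$ on $\partial B$. By (E1), the maximum principle and boundary barriers, these solutions exist, are nonnegative, and converge along a subsequence to some $\tilde u\in W^{2,p}_{loc}(B)\cap C(\overline B)$ with $(\A-r)\tilde u=f\one_{\{\tilde u>0\}}$. By the It\^o--Krylov formula \cite{Kr}, $g+\tilde u$ is the value of the problem in which stopping is enforced on $\partial B$ with reward $V_r$. The dynamic programming principle gives $\tilde u=u$.

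Harnack's inequality yields $u\leq C\rho^2$ within distance $2\rho$ of a zero of $u$. Let $u(x)>0$ and $\rho=\dist(x,\partial{\rm C}_r)$. Apply (E1), rescaled to $B_\rho(x)$, first to $u$ and then to its horizontal difference quotients. Sobolev's embedding gives $|\nabla\nabla'u|\leq C$ near $x$, and then the equation bounds $u_{yy}$. Since $D^2u=0$ a.e.\ on $\{u=0\}$, we get $u\in C^{1,1}$. Finally, \eqref{obs} holds with $F=2(f+ru-b\cdot\nabla u)/a_{dd}$, and $u$ and $\nabla u$ vanish at $x_0$.
\end{proof}

\section{The layered obstacle problem}\label{s3}

Fix $\Lambda\geq1$. For $R\geq20$ let $\PP(R)$ be the class of solutions $u$ of \eqref{obs} in $B_R$ such that
\begin{itemize}
\item $|D^2u|\leq\Lambda$ and $0\in\partial\Omega$, where $\Omega=\{u>0\}$;
\item $F$ and the eigenvalues of the symmetric matrix $\alpha$ lie in $[1/\Lambda,\Lambda]$;
\item $F$ and $\alpha$ are $1/R$-Lipschitz in $x'$.
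\end{itemize}
The classes decrease with $R$. If $z\in\partial\Omega$, then
$$
u_{z,t}(x):=t^{-2}u(z+tx)\quad\text{belongs to}\quad\PP\big((R-|z|)/t\big).
$$
In this section and the next, $c$ and $C$ denote positive constants depending only on $d$ and $\Lambda$. The letter $\eps$ denotes positive quantities that tend to $0$ as $R\to\infty$, uniformly on $\PP(R)$.

We have $\nabla u=0$ on $\{u=0\}$. The maximum principle for $u-c|x-x_1|^2$ in $\Omega\cap B_t(x_1)$, with $x_1\in\Omega$ tending to $z\in\partial\Omega$, gives
\begin{equation}\label{growth}
\sup_{B_t(z)}u\geq c_0t^2 .
\end{equation}
In particular $\Omega\cap B_t(z)$ contains a ball of radius $ct$. The steepness of the solution at scale $t$ is measured by
$$
\Theta(z,t)=\frac1t\sup_{B_t(z)}|\nabla'u|\leq\Lambda,\qquad z\in\partial\Omega ,
$$
which is continuous in $t$.

Let $A$ be the block diagonal matrix with blocks $\alpha$ and $1$, and put
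$$
L=\dv(A\nabla\,\cdot\,)=\partial_{yy}+\alpha:D'^2+(\dv'\alpha)\cdot\nabla' .
$$
This operator is symmetric and maps $C_c^\infty$ into $L^\infty$. By mollification of $\alpha$, (E1) applies to its weak solutions. Let $e$ be a horizontal unit vector and $v=\partial_eu$. Taking difference quotients in \eqref{obs} we find that $v\in W^{2,p}_{loc}(\Omega)$ and
\begin{equation}\label{Lv}
Lv=h,\qquad L(\partial_ev)=\dv H\quad\text{in }\Omega,\qquad |h|+|H|\leq C/R ,
\end{equation}
where $H=he-(\partial_eA)\nabla v$. By (E1), $\nabla v$ satisfies uniform H\"older estimates at a fixed distance from $\partial\Omega$.

For $\ell>0$ the closed set $\{v\geq\ell\}$ is contained in $\Omega$. Hence, by (E3),
$$
\mu_{e,\ell}=L(v-\ell)^+-h\one_{\{v>\ell\}}
$$
is a nonnegative measure carried by $\{v=\ell\}$. As $\ell\downarrow0$ it converges vaguely to $\mu_e=Lv^+-h\one_{\{v>0\}}$. Set
$$
\mathcal E=\{\pm e_1,\dots,\pm e_{d-1}\},\qquad\mu=\sum_{e\in\mathcal E}\mu_e .
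$$
Testing with a cutoff function gives $\mu(B_3)\leq C$.

Let $q$ be $L$-harmonic in $\Omega\cap B_4$ and let $\phi\in C_c^\infty(B_4)$. Then
\begin{equation}\label{green}
\int q\phi\,d\mu_{e,\ell}=-\int_{\{v>\ell\}}q\,\big(2A\nabla v\cdot\nabla\phi+(v-\ell)L\phi+h\phi\big)\,dx .
\end{equation}
Indeed, with $w=(v-\ell)^+$ we have $\langle Lw,q\phi\rangle=-\int qA\nabla w\cdot\nabla\phi-\int\phi A\nabla w\cdot\nabla q$. Testing $Lq=0$ with $w\phi$ and using the symmetry of $A$, we get
$$
-\int\phi A\nabla w\cdot\nabla q=\int w\nabla q\cdot A\nabla\phi=-\int q\,(A\nabla w\cdot\nabla\phi+wL\phi).
$$

A \emph{limit solution} is a locally uniform limit $u_\infty$ of functions $u_k\in\PP(R_k)$ with $R_k\to\infty$. Every such sequence has a subsequence converging in $C^1_{loc}$, and then $\nabla\nabla'u_k$ converges locally uniformly in $\Omega_\infty=\{u_\infty>0\}$. We may also assume that $\alpha_k$ and $F_k$ have weak-$*$ limits, which depend only on $y$. Since $\alpha_k:D'^2u_k=\dv'(\alpha_k\nabla'u_k)+o(1)$, the equation
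\begin{equation}\label{limit}
L_\infty u_\infty:=\partial_{yy}u_\infty+\alpha_\infty(y):D'^2u_\infty=F_\infty(y)
\end{equation}
holds in every open set where $\one_{\{u_k>0\}}\to1$ in $L^1_{loc}$, and in particular in $\Omega_\infty$. In such a set all horizontal derivatives of $u_\infty$ are $L_\infty$-harmonic.

Part (a) of the next lemma adapts Caffarelli's convexity theorem for global solutions; cf.\ \cite{Ca77,Fr}.

\begin{lemma}\label{convex}
{\rm(a)} If $u\in\PP(R)$, then $D'^2u\geq-\eps$ in $\Omega\cap B_4$. Limit solutions are convex in $x'$.

{\rm(b)} If $\Delta'u_\infty$ vanishes at one point of $\Omega_\infty$, then $\nabla'u_\infty\equiv0$ in $\R^d$.
\end{lemma}

\begin{proof}
(a) Let $\gamma(R)$ be the supremum of $-\partial_{ee}u(x)$ over $u\in\PP(R)$, $x\in\Omega\cap B_4$ and horizontal unit vectors $e$. Let $\gamma$ be its decreasing limit. By scaling, $\partial_{ee}u_\infty\geq-\gamma$ in $\Omega_\infty$ for all limit solutions. It suffices to show that $\gamma\leq0$.

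Suppose $\gamma>0$, and take $u_k,x_k,e_k$ approaching this value. After rescaling about a point of $\partial\{u_k>0\}$ nearest to $x_k$, we have $|x_k|=1$ and $u_k>0$ in $B_1(x_k)$. The interior estimates give a limit solution, a point $\xi$ and a direction $e$ with $\partial_{ee}u_\infty(\xi)=-\gamma$. As $u_\infty\geq0$, this forces $\xi\in\Omega_\infty$. By the strong maximum principle, $\partial_{ee}u_\infty=-\gamma$ in the component of $\Omega_\infty$ containing $\xi$. Along the line $\xi+\R e$, therefore, $u_\infty$ is a concave parabola until it reaches zero, and it does so with nonzero slope. This is impossible for a nonnegative $C^1$ function.

(b) By (a) and the strong maximum principle, $D'^2u_\infty=0$ in a component of $\Omega_\infty$. On a horizontal line through a point of this component, $u_\infty$ is affine until it reaches zero, and is therefore constant. Thus $u_\infty$ is constant on one horizontal hyperplane. From $u_\infty\geq0$ and $|D^2u_\infty|\leq\Lambda$ we get $|\nabla u_\infty|^2\leq2\Lambda u_\infty$, so $\sqrt{u_\infty}$ is Lipschitz. Hence $u_\infty$ is bounded on every horizontal hyperplane. Being convex there, it is constant there.
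\end{proof}

As long as $\Theta$ stays small, the boundary stays close to two Lipschitz graphs. The constant $\delta$ of the next lemma is fixed from then on.

\begin{lemma}\label{cone}
There are $\delta,\kappa\in(0,1)$, depending only on $d$ and $\Lambda$, with the following property. Let $u\in\PP(R)$, $z\in\partial\Omega\cap B_1$ and $0<s\leq t\leq1$. Assume that $\Theta(z,\rho)\leq\delta$ for $s\leq\rho\leq4t$. Then, for at least one choice of sign,
\begin{equation}\label{eqcone}
u\big(z+(x',\pm y)\big)\geq\kappa y^2/8\qquad\text{for }|x'|\leq y,\ s\leq y\leq t .
\end{equation}
An $s$-separated set of such points $z$, of diameter at most $t$, has at most $C(t/s)^{d-1}$ elements.
\end{lemma}

\begin{proof}
Take $\kappa=\min(c_0/2,1/(32\Lambda))$ and let $\delta$ be small compared with $\kappa$. We first prove the following claim. If $\Theta(0,4)\leq\delta$ and $u(0,y_0)\geq\kappa$ for some $y_0\in(0,1]$, then
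\begin{equation}\label{step}
u\geq\kappa/2\ \text{ on }\{|x'|\leq2,\ 1\leq y\leq2\},\qquad u(0,2)\geq4\kappa .
\end{equation}
Let $\bar u(y)=\int u(x',y)\phi(x')\,dx'$, where $\phi$ is a fixed smooth probability density supported in $\{|x'|<1\}$. For $|x'|,|y|\leq2$ we have $|u(x',y)-\bar u(y)|\leq12\delta$. Integrate \eqref{obs} against $\phi$ and integrate once by parts in $x'$. This gives $\bar u''\geq-C\delta$ on $[-2,2]$, and $\bar u''\geq1/(2\Lambda)$ where $\bar u>12\delta$.

Since $\bar u(0)\leq12\delta$ and $\bar u(y_0)\geq\kappa-12\delta$, we obtain $\bar u'\geq\kappa-C\delta\geq0$ on $[y_0,2]$. Thus $\bar u\geq\kappa-12\delta$ on this interval, which proves the first part of \eqref{step}. It also follows that $\bar u''\geq1/(2\Lambda)$ on $[1,2]$. Hence $\bar u(2)\geq1/(4\Lambda)$, which proves the second part.

By \eqref{growth} and $\Theta(z,4s)\leq\delta$, we have $u_{z,s}(0,y_0)\geq\kappa$ for some $0<|y_0|\leq1$. After a reflection, $y_0>0$. The claim now applies successively to $u_{z,s},u_{z,2s},u_{z,4s},\dots$, as long as the scale does not exceed $t$. This yields \eqref{eqcone}.

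Finally, consider two points of the separated set which have the same sign and whose horizontal distance is at most $s$. By \eqref{eqcone} their vertical distance is less than $s$. So a vertical cylinder with base of diameter $s$ contains at most $C$ points of the set.
\end{proof}

The next lemma provides a scale at which $\Theta$ is small and doubling.

\begin{lemma}\label{doubling}
There is $N=N(d,\Lambda)$ such that for every $\eta\in(0,\delta/60)$ there is $\eta'>0$ with the following property. If $R\geq1/\eta'$, $u\in\PP(R)$ and $\Theta(0,1)=\eta$, then for some $t\in[\eta',1]$
$$
\eta'\leq\Theta(0,t)\leq\eta,\qquad\Theta(0,t/60)\geq\Theta(0,t)/N .
$$
\end{lemma}

\begin{proof}
Let $N>1$ and suppose that $u_j$ is a counterexample for $\eta'=1/j$. Pass to a limit solution $u_\infty$, and let $\theta_k$ be its steepness at the origin at scale $60^{-k}$. Then $\theta_0=\eta$. If there were a first $k$ with $\theta_{k+1}>\theta_k/N$, we would have $\theta_k>0$, and either $k=0$ or $\theta_k<\eta$. The conclusion would then hold for $u_j$ with $t=60^{-k}$ and $j$ large. Hence $\theta_k\leq\eta N^{-k}$ for all $k$.

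In particular, the steepness of $u_\infty$ at the origin is at most $60\eta<\delta$ at all scales in $(0,1]$. Apply Lemma \ref{cone} to $u_j$, and let $j\to\infty$ and then $s\to0$. After a reflection, $\Omega_\infty$ contains the cone $\{|x'|<y<1/4\}$.

In this cone $\Delta'u_\infty$ is nonnegative and $L_\infty$-harmonic. Put $x_k=(0,60^{-k}/8)$. Harnack's inequality along the axis and the interior gradient estimate for $\nabla'u_\infty$ give
$$
N_0^{-k}\Delta'u_\infty(x_0)\leq\Delta'u_\infty(x_k)\leq C\theta_k\leq CN^{-k},\qquad N_0=N_0(d,\Lambda).
$$
With $N=2N_0$ we get $\Delta'u_\infty(x_0)=0$. Lemma \ref{convex}(b) then contradicts $\theta_0=\eta$.
\end{proof}

\section{The stopping boundary of a layered diffusion}

We begin with the two estimates announced in the Introduction. It is essential that the first is linear in $\Theta$ and the second quadratic.

\begin{lemma}\label{mass}
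If $u\in\PP(R)$, $z\in\partial\Omega\cap B_1$ and $t\leq1$, then
$$
\Theta(z,t)\leq C\big(t^{1-d}\mu(B_{2t}(z))+\eps\big).
$$
\end{lemma}

\begin{proof}
By scaling we take $z=0$ and $t=1$. Put $\theta=\Theta(0,1)$ and $\mathfrak m=\mu(B_2)+1/R$. Choose $e\in\mathcal E$ such that $v=\partial_eu$ satisfies $\sup_{B_1}v\geq\theta/d$. Let $\varphi_\pm\geq0$ be $L$-harmonic in $B_2$ with boundary values $v^\pm$. Then $\varphi_\pm-v^\pm$ is the Green potential of $\mu_{\pm e}$, up to an error bounded by $C/R$. By (E2), the integral of the Green function over a hyperplane is bounded uniformly in the pole. Thus
\begin{equation}\label{trace}
v^\pm\leq\varphi_\pm+C\mathfrak m,\qquad\int_{B_1\cap\{y=0\}}|\varphi_\pm-v^\pm|\,dx'\leq C\mathfrak m .
\end{equation}
By Harnack's inequality, $\varphi_+\geq c_1\theta-C\mathfrak m$ in $B_1$, where $0<c_1<1$. Since $v^+v^-=0$, we also have $\min(\varphi_+,\varphi_-)\leq|\varphi_+-v^+|+|\varphi_--v^-|$. So \eqref{trace} and Harnack's inequality show that one of $\varphi_\pm$ is at most $C\mathfrak m$ throughout $B_1$. If it is $\varphi_+$, we are done.

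Suppose that it is $\varphi_-$. Let $\Sigma\subset\{y=0\}$ consist of the points $\xi-se$ with $0<s<1/2$, $\xi\perp e$ and $|\xi|<c_1/4$. By \eqref{trace}, the mean of $v$ over $\Sigma$ is at least $c_1\theta-C\mathfrak m$. On the other hand, $u\geq0=u(0)$ gives
$$
\int_0^{1/2}v(\xi-se)\,ds\leq u(\xi)\leq\theta|\xi| ,
$$
so this mean is at most $c_1\theta/2$. Hence $\theta\leq C\mathfrak m$.
\end{proof}

For the second estimate we correct $\partial_{ee}u$ so as to make it nonnegative and harmonic. The solution $\omega_0\in H_0^1(B_4)$ of $L\omega_0=-\dv(H\one_\Omega)$ is continuous and bounded by $C/R$. Adding a constant, and using \eqref{Lv} and Lemma \ref{convex}(a), we obtain a continuous function $\omega$ on $B_4$ with $|\omega|\leq\eps$ such that
\begin{equation}\label{q}
q=\partial_ev+\omega\quad\text{satisfies}\quad Lq=0,\quad0\leq q\leq C\quad\text{in }\Omega\cap B_4 .
\end{equation}

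\begin{lemma}\label{return}
There is $T=T(d,\Lambda)\geq20$ such that the following holds for all large $R$. Let $u\in\PP(R)$, and let $B_{T\rho_i}(z_i)\subset B_2$ be finitely many disjoint balls with $z_i\in\partial\Omega$ and $\Theta(z_i,\rho_i)\geq\delta$. Then
$$
\sum_i\rho_i^{d-1}\leq C\big(\Theta(0,4)^2+\eps\big).
$$
\end{lemma}

\begin{proof}
Put $\theta=\Theta(0,4)$ and $\delta_1=\delta/(4d)$. Splitting the family into $2(d-1)$ parts, we may assume that there is one $e\in\mathcal E$ such that $v=\partial_eu$ exceeds $4\delta_1\rho_i$ somewhere in each $B_{\rho_i}(z_i)$. Let $q$ be as in \eqref{q}.

Since $Lv^+\geq-\eps$, Caccioppoli's inequality gives $\int_{B_3}|\nabla v^+|^2\leq C(\theta^2+\eps)$. Use \eqref{green} with $\phi\in C_c^\infty(B_3)$ nonnegative and equal to $1$ on $B_2$. As $q\leq|\nabla v|+\eps$, we get
$$
\int_{B_2}q\,d\mu_{e,\ell}\leq C(\theta^2+\eps)\qquad\text{for all }\ell>0 .
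$$
It is therefore enough to prove that, for small $\ell$,
\begin{equation}\label{local}
\int_{B_{T\rho_i}(z_i)}q\,d\mu_{e,\ell}\geq c\rho_i^{d-1}.
\end{equation}
We rescale so that $z_i=0$ and $\rho_i=1$. Then \eqref{q} and $|h|\leq\eps$ hold in $\Omega\cap B_T$, and $\alpha$ is $1/T$-Lipschitz in $x'$. Below, $C$ does not depend on $T$, while $C_T$ may.

\emph{A ball where $v$ and $q$ are large.} Start at a point of $B_1$ where $v>4\delta_1$, and move in the direction $-e$. At the start $u\leq\Lambda$, and $u$ stays nonnegative, so $v$ falls to $2\delta_1$ within distance $\Lambda/(2\delta_1)$. On the way there is a point where $2\delta_1\leq v\leq4\delta_1$ and $\partial_ev\geq4\delta_1^2/\Lambda$. Now $v$ is $\Lambda$-Lipschitz and $q$ satisfies interior H\"older estimates. So, for large $R$, there is a ball $B^*$ of radius $c$ on which
$$
\delta_1\leq v\leq5\delta_1,\qquad q\geq2\delta_1^2/\Lambda .
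$$
For large $T$ we have $B^*\subset B_{T/8}$.

\emph{A subsolution with small mean.} In $\Omega\cap B_T$ define
$$
\psi=\Big(q-\frac{\delta_1}{5\Lambda}v\Big)^+ .
$$
Then $L\psi\geq-\eps$ by (E3), and $\psi\geq\delta_1^2/\Lambda$ on $B^*$. Since $q$ is bounded, $\psi$ vanishes where $v\geq v_0$, for a constant $v_0=v_0(d,\Lambda)$. Consequently,
\begin{equation}\label{mean}
\int_{B_T\cap\{v>0\}}\psi\leq\int_{B_T}\big(\partial_e\min(v^+,v_0)+\eps\big)\,dx\leq C(T^{d-1}+\eps T^d).
\end{equation}

\emph{A test function.} Let $G\in H_0^1(B_T)$ solve $LG=-\one_{B^*}/|B^*|$. By (E2) and (E1), $G\leq C_T$ in $B_T$, and $G+T|\nabla G|\leq CT^{2-d}$ in $B_{3T/4}\setminus B_{T/2}$. Multiply $G$ by a standard cutoff for this annulus and by a small constant $\gamma_T>0$. We obtain $\Phi\in W^{2,p}$, compactly supported in $B_T$, with
$$
0\leq\Phi\leq\delta_1/2,\qquad L\Phi\leq\gamma_T\big(-\one_{B^*}/|B^*|+CT^{-d}\big).
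$$
For $0<\ell<\delta_1/2$ put
$$
\zeta=\min\big((v-\ell)^+,\Phi\big)=(v-\ell)^+-(v-\ell-\Phi)^+ .
$$
This is a nonnegative Lipschitz function with compact support in $\Omega\cap B_T$. By (E3), $L\zeta$ is a signed measure, and
$$
L\zeta\leq\mu_{e,\ell}+\eps+\one_{\{v>\ell+\Phi\}}L\Phi\qquad\text{in }\Omega\cap B_T .
$$
Notice that $B^*\subset\{v>\ell+\Phi\}$, and that $\psi\leq q$ where $v>0$. The symmetry of $L$ and \eqref{mean} now give
\begin{align*}
-C_T\eps&\leq\langle L\psi,\zeta\rangle=\int\psi\,d(L\zeta)\\
&\leq\int_{B_T}q\,d\mu_{e,\ell}+C_T\eps+\gamma_T\Big(-\frac{\delta_1^2}{\Lambda}+\frac CT+C\eps\Big).
\end{align*}
Choosing first $T$ and then $R$ large, we obtain \eqref{local}.
\end{proof}

We can now count the points of the boundary.

\begin{proposition}\label{count}
There are $R$ and $C$, depending only on $d$ and $\Lambda$, such that for $u\in\PP(R)$ and $0<s\leq1$ every $s$-separated set $E\subset\partial\Omega\cap B_1$ has at most $Cs^{1-d}$ elements.
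\end{proposition}

\begin{proof}
Let $\eta\leq\delta/(100T)$, to be chosen at the end, and let $\eta'\leq\eta$ be given by Lemma \ref{doubling}. Take $R\geq1+1/\eta'$ so large that Lemma \ref{return} applies and all the errors $\eps$ below are much smaller than $\eta'^2$. Constants $C_\eta$ may depend on $\eta$, while constants $C$ do not.

Fix $s_0\in(0,1)$. Let $K$ be the supremum of $s^{d-1}\#E$ over all $u\in\PP(R)$, $s\in[s_0,1]$ and $s$-separated $E\subset\partial\Omega\cap B_1$. A volume bound gives $K\leq C/s_0<\infty$. By scaling,
\begin{equation}\label{K}
\#\big(E\cap B_t(z)\big)\leq K(t/s)^{d-1}\qquad\text{for }z\in E,\ s\leq t\leq1/2 .
\end{equation}
Fix $u$, $s$ and $E$. We may assume $s\leq1/10$, since otherwise $\#E\leq C$.

\emph{Flat balls.} We claim that if $z\in E$, $s\leq t\leq1/10$ and $\theta:=\Theta(z,10t)\leq\eta$, then
\begin{equation}\label{flat}
\#\big(E\cap B_t(z)\big)\leq C\big(1+K(\theta^2+\eps)\big)(t/s)^{d-1}.
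\end{equation}
By Lemma \ref{cone}, at most $C(t/s)^{d-1}$ points $x\in E\cap B_t(z)$ satisfy $\Theta(x,\rho)\leq\delta$ for all $\rho\in[s,8t]$. For each of the others, choose $\rho_x\in[s,8t]$ with $\Theta(x,\rho_x)>\delta$. Then $\delta\rho_x\leq10t\eta$, so $3T\rho_x\leq t$. Vitali's lemma selects disjoint balls $B_{T\rho_i}(x_i)\subset B_{2t}(z)$ whose triples cover these points. Lemma \ref{return}, applied to $u_{z,t}$, gives $\sum\rho_i^{d-1}\leq C(\theta^2+\eps)t^{d-1}$. Using \eqref{K} in each tripled ball, we obtain \eqref{flat}.

We now divide $E$ into three sets.

\emph{The set $E_1$ of points with $\Theta(z,1)\leq\eta$.} It is covered by $C$ balls of radius $1/10$ centered in $E_1$. By \eqref{flat}, $s^{d-1}\#E_1\leq C(1+K\eta^2)$.

\emph{The set $E_2$ of points with $\Theta(z,s)>\eta$.} By Lemma \ref{mass}, $\mu(B_{2s}(z))\geq c\eta s^{d-1}$ for $z\in E_2$. These balls have bounded overlap and $\mu(B_3)\leq C$. Hence $s^{d-1}\#E_2\leq C/\eta$.

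\emph{The remaining set $E_3$.} For $z\in E_3$ there is, by continuity, $\rho\in[s,1]$ with $\Theta(z,\rho)=\eta$. Lemma \ref{doubling}, applied to $u_{z,\rho}$, provides $t_z\in[\eta's/10,1/10]$ such that
$$
\theta_z:=\Theta(z,10t_z)\in[\eta',\eta],\qquad\Theta(z,t_z/6)\geq\theta_z/N .
$$
By Lemma \ref{mass}, $\mu(B_{t_z/3}(z))\geq c\,\theta_zt_z^{d-1}$. Select disjoint balls $B_{t_j/3}(z_j)$ such that the balls $B_{t_j}(z_j)$ cover $E_3$. Then
$$
\sum_j\theta_jt_j^{d-1}\leq C .
$$
If $t_j\geq s$ we use \eqref{flat}. If $t_j<s$, the ball $B_{t_j}(z_j)$ contains only one point of $E$, and $1\leq C_\eta(t_j/s)^{d-1}$. Since $\eta'\leq\theta_j\leq\eta$, we get
$$
s^{d-1}\#E_3\leq\sum_j\big(C_\eta+CK\theta_j^2\big)t_j^{d-1}\leq C_\eta+CK\eta .
$$

Adding the three estimates and taking the supremum yields $K\leq C_\eta+CK\eta$. Choose $\eta$ with $C\eta\leq1/2$. Then $K\leq2C_\eta$, independently of $s_0$.
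\end{proof}

\begin{proposition}\label{rect}
With $R$ as in Proposition \ref{count}, the set $\partial\Omega\cap B_1$ is rectifiable for every $u\in\PP(R)$.
\end{proposition}

\begin{proof}
By Proposition \ref{count}, $\HH(\partial\Omega\cap B_1)<\infty$. Hence $\Omega$ has finite perimeter in $B_1$, and the points where $\Omega$ has neither density $0$ nor density $1$ form a rectifiable set (Section 3.5 in \cite{AFP}). Density $0$ is excluded by \eqref{growth}.

It remains to consider the points $z\in\partial\Omega\cap B_1$ where $\Omega$ has density $1$. We show that $\HH$-almost every such $z$ is the vertex of a truncated open cone disjoint from $\partial\Omega$. The points with this property are covered by countably many Lipschitz graphs. If $\limsup_{t\to0}\Theta(z,t)<\delta$, the cone is provided by Lemma \ref{cone}. Otherwise $z$ belongs, for some $e\in\mathcal E$ and $v=\partial_eu$, to the set $Z_e$ of boundary points of density $1$ with $\limsup_{t\to0}t^{-1}\sup_{B_t(z)}v>0$.

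Let $z\in Z_e$, and let $u_\infty$ be a limit of $u_{z,t_k}$ with $t_k\to0$. Then \eqref{limit} holds in all of $\R^d$, so $\{u_\infty=0\}$ is Lebesgue null. By Liouville's theorem $D'^2u_\infty$ is constant. Then $L_\infty\partial_eu_\infty=0$ shows that $\partial_eu_\infty=\xi\cdot x$ for some vector $\xi$. Since $u_\infty\geq0$ on every line parallel to $e$,
\begin{equation}\label{sign}
\xi\neq0\quad\Longrightarrow\quad\xi\cdot e>0 .
\end{equation}
Moreover, $\nabla\partial_eu_{z,t_k}\to\xi$ boundedly and a.e. Let $\xi(t)$ be the mean of $\nabla v$ over $B_t(z)$. As the sequence $t_k$ was arbitrary, we have as $t\to0$
\begin{equation}\label{affine}
\int_{B_t(z)}|\nabla v-\xi(t)|=o(t^d),\qquad\sup_{B_t(z)}|v-\xi(t)\cdot(x-z)|=o(t).
\end{equation}
Every limit point of $\xi(t)$ satisfies \eqref{sign}, and at least one of them is nonzero.

Let $\phi_t(x)=\phi((x-z)/t)$, where $\phi\in C_c^\infty(B_1)$ is radially decreasing and equals $1$ on $B_{1/2}$. For $l(x)=\xi\cdot(x-z)$, a direct computation shows that $Ll^+$ is at least $c|\xi|$ times surface measure on $\{l=0\}$, minus $C|\xi|\,dx$. Thus \eqref{affine} gives
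\begin{equation}\label{dens}
\int\phi_t\,d\mu_e=\int v^+L\phi_t\,dx+O(t^d)\geq\big(c|\xi(t)|-o(1)\big)t^{d-1}.
\end{equation}
So $\mu_e$ has positive upper $(d-1)$-density on $Z_e$. Therefore $\mu_e$-null subsets of $Z_e$ are $\HH$-null (Theorem 2.56 in \cite{AFP}).

With $q$ from \eqref{q}, formula \eqref{green} shows that $q\mu_{e,\ell}$ has a vague limit in $B_4$ as $\ell\downarrow0$. This limit has the form $\bar q\mu_e$ with $0\leq\bar q\leq C$. Apply \eqref{green} to $q$ minus the constant $\xi(t)\cdot e+\omega(z)$, and let $\ell\downarrow0$. By \eqref{affine} and the continuity of $\omega$,
\begin{equation}\label{leb}
\int\big(\bar q-\xi(t)\cdot e-\omega(z)\big)\phi_t\,d\mu_e=o(t^{d-1}).
\end{equation}
Now let $z$ be a Lebesgue point of $\bar q$ with respect to $\mu_e$, as is the case for $\HH$-almost all $z\in Z_e$. By \eqref{dens} and \eqref{leb}, every nonzero limit point $\xi$ of $\xi(t)$ satisfies $\xi\cdot e=\bar q(z)-\omega(z)$. So the continuous function $t\mapsto\xi(t)\cdot e$ has at most two limit points as $t\to0$, and hence converges. By \eqref{sign} the limit is positive. Since $|\xi(t)|\leq\Lambda$, it follows from \eqref{affine} that $v>0$ in a truncated cone with vertex $z$ and axis $e$. This cone lies in $\Omega$.
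\end{proof}

We arrive at the main result on OSP \eqref{osp}.

\begin{theorem}\label{main}
Let $X$ be a layered diffusion in $\R^d$, $d\geq2$, let $r>0$, and let $g$ be continuous with polynomial growth. Assume that \eqref{nondeg} holds in a ball around $x_0\in\partial{\rm C}_r$. Then there are $t_0,C>0$ with the following properties.
\begin{description}
\item{\rm(a)} For $z\in\partial{\rm C}_r\cap B_{t_0}(x_0)$ and $0<s\leq t\leq t_0$, the set $\partial{\rm C}_r\cap B_t(z)$ can be covered by $C(t/s)^{d-1}$ balls of radius $s$, and
$$
\HH\big(\partial{\rm C}_r\cap B_t(z)\big)\leq Ct^{d-1}.
$$
\item{\rm(b)} The set $\partial{\rm C}_r\cap B_{t_0}(x_0)$ is rectifiable, and ${\rm C}_r$ has finite perimeter in $B_{t_0}(x_0)$.
\end{description}
The numbers $t_0$ and $C$ depend only on $d,\lambda,r,f_0$, the radius of the ball in \eqref{nondeg} and the $C^{2,1}$ norm of $g$ in that ball.
\end{theorem}

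\begin{proof}
Proposition \ref{reduction} determines $\Lambda$, and Proposition \ref{count} determines $R$. If $t_0$ is small, then $u=V_r-g$ satisfies $u_{z,t}\in\PP(R)$ for all $z$ and $t$ as in (a). Proposition \ref{count}, applied to a maximal separated set, gives (a). Part (b) follows from (a) and Proposition \ref{rect}.
\end{proof}

The proof is local, so the layers may be curved. Consider the generator $\frac12\sigma^2(\vartheta(x))\Delta$, where $\vartheta$ is smooth with $\nabla\vartheta\neq0$, and $\sigma$ is Borel and lies between two positive constants. It has locally the form \eqref{gen} if one takes $y=\vartheta$ and coordinates $x'$ that are constant along the gradient lines of $\vartheta$.

The layered structure itself cannot be omitted.

\begin{proposition}\label{snow}
For every $\epsilon>0$ there are a Borel function $\sigma\colon\R^2\to[1-\epsilon,1+\epsilon]$ and a smooth bounded reward $g$ with the following property. For $\A=\frac12\sigma^2\Delta$ and $r=1/2$, the boundary $\partial{\rm C}_r$ contains a curve of Hausdorff dimension larger than $1$, in a neighborhood of which \eqref{nondeg} holds.
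\end{proposition}

\begin{proof}
For every small $k>0$ there is a conformal map $\Xi$ of the unit disc onto a bounded quasidisc $Q$ with $\dim\partial Q>1$ and $(1-|z|^2)|\Xi''/\Xi'|\leq k$; see \cite{BP} and Chapter 10 in \cite{Po}. Define $\varrho$ on $Q$ by $\varrho(\Xi(z))=\frac12(1-|z|^2)|\Xi'(z)|$. Liouville's equation and direct differentiation give
$$
\varrho\Delta\varrho=|\nabla\varrho|^2-1,\qquad|\nabla\varrho|=\Big|\bar z-\frac{1-|z|^2}{2}\,\frac{\Xi''}{\Xi'}\Big| .
$$
Let $u=\varrho^2/2$ in $Q$ and $u=0$ elsewhere. By Koebe's distortion theorem $u\in C^{1,1}$. In $Q$ we have $\Delta u=2|\nabla\varrho|^2-1$. Hence $|\Delta u-1|\leq3k$ on $\{0<u<2\ell\}$ if $\ell$ is small.

Choose a smooth concave function $\chi$ with $\chi(s)=s$ for $s\leq\ell$ and $\chi$ constant for $s\geq2\ell$. Choose a smooth $\tilde\chi$ that vanishes near $0$, is smaller than $\chi$ on $(0,\ell)$, and equals $\chi$ on $[\ell,\infty)$. Put $g=1+\tilde\chi(u)$ and $\widehat V=1+\chi(u)$. Finally, let $\sigma^2=(1+u)/\Delta u$ on $\{0<u<\ell\}$ and $\sigma^2=1/(1+3k)$ elsewhere.

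Then $\widehat V\geq g$ and $\sigma^2\Delta\widehat V\leq\widehat V$ a.e., with equality in the latter on $\{\widehat V>g\}=\{0<u<\ell\}$. By the It\^o--Krylov formula $\widehat V=V_r$, so $\partial Q\subset\partial{\rm C}_r$. Near $\partial Q$ we have $g=1$ and $f=1/2$. For small $k$ and $\ell$, $|\sigma-1|\leq\epsilon$.
\end{proof}

\section{A planar OSP with a general speed measure}

In this section $d=2$, points are written $(x,y)$, and $p$ denotes a variable in $[-1,1]$. Let $m$ be a Radon measure on $\R$ such that
\begin{equation}\label{m}
m\text{ has full support},\qquad\inf_ym([y,y+1])>0 .
\end{equation}
Let $W=(W^1,W^2)$ be a planar Brownian motion and $l^y_t$ the semimartingale local time of $W^2$. Put $I_t=\frac12\int l^y_t\,m(dy)$ and $X=W\circ I^{-1}$. Then $X^2$ is the diffusion in natural scale with speed measure $m$. For $m(dy)=2\sigma^{-2}(y)\,dy$ we recover the model case of the Introduction. We consider
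\begin{equation}\label{wald}
V(x,y)=\sup_{\E\tau<\infty}\E_{x,y}\big[|X^1_\tau|-\tau\big]=\sup_{\E I_\tau<\infty}\E_{x,y}\big[|W^1_\tau|-I_\tau\big].
\end{equation}
For constant $\sigma$ this is a one-dimensional problem of Wald type \cite{GP}.

Let $U$ be convex with $U''=m$, let $M$ be its right derivative, and let $U^*$ be its Legendre transform. By \eqref{m}, $Y=(U^*)'$ is continuous and $Y(t+1)-Y(t)$ is bounded. It is the inverse of $M$. Let $\Psi(p,t)$ be the Poisson integral in the strip $|p|\leq1$ of the boundary values $\Psi(\pm1,t)=U^*(t)$, and define
$$
k(t)=\frac1\pi\log\coth\frac{\pi|t|}4,\qquad\beta(t)=\int_\R k\big(t-M(z)\big)\,dz\in(0,\infty].
$$
The solution below is a hodograph transformation of the kind familiar from seepage problems \cite{Fr}. A closely related construction, with a quantile function as boundary data of a conformal map, is used by Gross \cite{Gr} for the Skorokhod embedding.

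\begin{theorem}\label{explicit}
Under \eqref{m}, the value of OSP \eqref{wald} is
\begin{equation}\label{formula}
V(x,y)=U(y)+\max_{|p|\leq1}\,\min_{t\in\R}\big\{px-ty+\Psi(p,t)\big\}.
\end{equation}
It is optimal to stop on leaving the continuation region, which equals
$$
{\rm C}=\{(x,y)\colon|x|<w(y)\},\qquad w(y)=\min_{M(y-)\leq t\leq M(y)}\beta(t).
$$
\end{theorem}

\begin{proof}
For $|p|<1$ we have $\Psi(p,\cdot)=P_p*U^*$, where
$$
P_p(t)=\frac{\cos(\pi p/2)\cosh(\pi t/2)}{2\big(\cosh^2(\pi t/2)-\sin^2(\pi p/2)\big)}
$$
is an even probability density. Thus $\Psi$ is even in $p$, and $\Psi_{tt}=-\Psi_{pp}=P_p*dY>0$. Integration in $p$ gives $-\Psi_p=k_p*dY$, with
$$
k_p(t)=\frac1{2\pi}\log\frac{\cosh(\pi t/2)+\sin(\pi p/2)}{\cosh(\pi t/2)-\sin(\pi p/2)} .
$$
As $p\uparrow1$ we have $k_p\uparrow k$. Since $dY$ is the image of Lebesgue measure under $M$, it follows that $-\Psi_p\uparrow\beta$. The function $\int_0^1k_p\,dp$ is bounded and decays exponentially, so $0\leq\Psi-U^*\leq C$.

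Write the right hand side of \eqref{formula} as $\widehat V=U+S$. The expression in braces is concave in $p$, and convex and coercive in $t$, so it has a saddle point. The choices $p=\pm1$ and the bound on $\Psi-U^*$ give
\begin{equation}\label{bounds}
|x|\leq\widehat V\leq|x|+C .
\end{equation}

If $\widehat V(x,y)>|x|$, a saddle point has $|p|<1$, and so $x+iy=-\Psi_p+i\Psi_t$. The right hand side is a holomorphic function of $p+it$ whose derivative has positive real part. It is therefore locally invertible, and its inverse gives saddle points for nearby $(x,y)$. Thus $S_x-iS_y=p+it$ is holomorphic in $x+iy$. So $S$ is harmonic in $\{\widehat V>|x|\}$.

Next, $S$ is superharmonic in $\R^2$. Suppose first that $Y$ is smooth and $Y'$ lies between two positive constants. Then so does $\Psi_{tt}=-\Psi_{pp}$. The saddle point is then unique and Lipschitz in $(x,y)$, and $S\in C^{1,1}$. Almost everywhere on $\{\widehat V=|x|\}$ we have $\Delta S=-U''\leq0$, which proves the claim in this case. In general, replace $U^*$ by a symmetric mollification plus $t^2/n$. These functions dominate $U^*$, so the minima are attained in locally uniformly bounded sets. The corresponding functions $S_n$ therefore converge locally uniformly to $S$.

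By the It\^o--Tanaka formula, $U(W^2_t)-I_t$ is a local martingale. Hence $\widehat V(W_t)-I_t$ is a local supermartingale, and it is a local martingale up to the exit time $\tau^*$ from $\{\widehat V>|x|\}$. By \eqref{m}, $U(y)\geq cy^2-C$. For a fixed starting point this gives $c\,\E\tau\leq\E I_\tau+C$, first for stopping times that keep $W$ bounded and then for all of them. So if $\E I_\tau<\infty$, then $\sup_{t\leq\tau}|W^1_t|$ is integrable, and \eqref{bounds} yields $\widehat V\geq\E[|W^1_\tau|-I_\tau]$.

Let $\tau_n$ be the minimum of $\tau^*$ and the exit time from $B_n$. Then
$$
c\,\E\tau_n-C\leq\E I_{\tau_n}=\E\widehat V(W_{\tau_n})-\widehat V(x,y)\leq C+\sqrt{\E\tau_n}.
$$
Thus $\E\tau^*$ and $\E I_{\tau^*}$ are finite, and letting $n\to\infty$ gives $\widehat V=\E[|W^1_{\tau^*}|-I_{\tau^*}]$. This proves \eqref{formula} and the optimality of $\tau^*$.

Finally, let $x\geq0$. By \eqref{formula}, $V(x,y)=x$ if and only if
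$$
x\geq\min_t\Big\{\frac{\Psi(p,t)-\Psi(1,t)}{1-p}+\frac{U^*(t)+U(y)-ty}{1-p}\Big\}\qquad\text{for all }p\in[-1,1) .
$$
Both quotients are nonnegative, continuous in $t$ and nondecreasing in $p$, and their sum is coercive. As $p\uparrow1$, the first tends to $\beta(t)$. The second tends to $0$ on $[M(y-),M(y)]$ and to $\infty$ elsewhere. The minimum therefore increases to $w(y)$. The case $x\leq0$ follows by symmetry.
\end{proof}

For this problem, uniform ellipticity can be replaced by a necessary and sufficient condition of Szeg\H{o} type.

\begin{proposition}\label{szego}
Let $m$ satisfy \eqref{m} and have no atoms, and let $m'$ be the density of its absolutely continuous part. Then $w$ is finite and locally of bounded variation if and only if $\log m'$ is locally integrable.
\end{proposition}

\begin{proof}
Here $M$ is a homeomorphism and $w=\beta\circ M$, so we may study $\beta=k*dY$. The function $k(t)+\frac1\pi\log|t|$ is smooth. Hence $-\beta'$ is locally, up to a smooth function, the Hilbert transform of $\phi\,dY$, where $\phi\geq0$ is a smooth cutoff. Up to a smooth kernel, we may regard it as a conjugate function on a circle.

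We use the following classical fact, which combines theorems of F.\ and M.\ Riesz, of M.\ Riesz and of Zygmund (Chapter VII in \cite{Zy}). The conjugate of a finite nonnegative measure is a finite measure if and only if the measure has a density in $L\log L$, and in that case the conjugate is an integrable function. The commutator of conjugation with a smooth cutoff has a smooth kernel, so the fact localizes. Thus $\beta'$ is locally a finite measure if and only if $Y$ is locally absolutely continuous with $Y'\log^+Y'\in L^1_{loc}$. In that case $\beta$ is finite and locally absolutely continuous, because a logarithmic potential is everywhere the limit of its averages.

Lastly, $Y=M^{-1}$ is locally absolutely continuous if and only if $m'>0$ a.e., and then $\int Y'\log^+Y'\,dt=\int\log^+(1/m')\,dy$ over corresponding intervals. The function $\log^+m'$ is always locally integrable.
\end{proof}

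\begin{example}
Let $X^2$ be the OBM of \cite{MS2}, with volatility $\sigma_1$ for $y<0$ and $\sigma_2$ for $y\geq0$. Since $\int k=1$, Theorem \ref{explicit} gives
$$
w(y)=\frac{\sigma_1^2+\sigma_2^2}4+\frac{\sigma_2^2-\sigma_1^2}{2\pi}\int_0^{2y/\sigma^2(y)}\log\coth\frac{\pi|t|}4\,dt .
$$

Now take infinitely many layers. Let $Y'=2+\sum_nc_n\one_{[t_n,\infty)}$, where the points $t_n$ are distinct, $\sum|c_n|\leq1$, and both $\{t_n\colon c_n>0\}$ and $\{t_n\colon c_n<0\}$ are dense. Then $2\leq\sigma^2\leq6$ and $\beta'=\sum c_nk(\cdot-t_n)$. By dominated convergence, the mean of $\beta'$ over $(t_n-s,t_n+s)$ is $(c_n/\pi+o(1))\log(1/s)$ as $s\to0$. Hence, in every interval, the difference quotients of $w$ are unbounded above and below, and by continuity they take all real values. So no arc of the boundary is a Lipschitz graph over any line. Near the boundary $V-|x|$ solves \eqref{obs} with $\alpha=1$ and $F=2/\sigma^2(y)$. Thus, in the setting of Propositions \ref{count} and \ref{rect}, the boundary need not be Lipschitz near any of its points.
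\end{example}

\end{document}
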